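# Learning Mixed Latent Tree Models at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known finite sample bound for recovering a mixed latent tree is governed by the smallest covariance between two observed variables, which decays exponentially with the diameter of the tree. We show that only the weakest single edge matters when every latent node satisfies the Kesten–Stigum condition. Suppose that there are $m$ observed variables, that all edges have strength at least $\theta$, and that adjacent latent nodes have information distance at least $f$. Then the minimax sample size for exact recovery with probability $1-\eta$ is of order $\log(m/\eta)/(\theta^2f^2)$. The constants do not depend on the shape, depth or degrees of the tree, and the observed variables need no moments. The dependence on $m$, $\eta$ and $\theta$ could not be improved even by observing the latent variables. Our estimator is an exhaustive search. Under a planted clique conjecture, no polynomial-time algorithm attains its rate.

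**Keywords:** Kesten–Stigum condition, Latent variables, Minimax rate, Mixed latent tree, Structural learning

## 1. Introduction

Latent tree models explain the dependence among many observed variables by a hierarchy of hidden ones (Zhang, 2004). Zhou, Wang and Guo (2020) introduced a version for mixed data, with binary latent variables and binary or conditionally Gaussian observed variables. Their Theorem 3 shows that a bottom-up algorithm recovers the tree with probability $1-\eta$ from a sample of size

$$n\gtrsim \frac{\log(m/\eta)}{c_{min}^2\min\{\phi_{min}^2,1\}}. \tag{1}$$

Here $m$ is the number of observed variables, $c_{min}$ is their smallest absolute covariance, and $\phi_{min}$ is the smallest nonzero gap between information distance differences. If all edges have correlation $\theta$ and the longest path has $D$ edges, then $c_{min}^{-2}$ is of order $\theta^{-2D}$.

Other distance-based algorithms also pay a power of $\theta$ that grows with the diameter or the depth (Erdős et al., 1999; Choi et al., 2011; Zhang and Tan, 2021). This growth can be removed by estimating the latent states. Mossel (2004) did so for symmetric binary models on balanced trees with internal degrees at least $b+1$. He proved that $O(\log m)$ samples suffice under the Kesten–Stigum condition $b\theta^2>1$, and that polynomially many are needed when $b\theta^2<1$. Daskalakis et al. (2011) extended the upper bound to trees of degree three and arbitrary shape, with edge lengths on a grid, and Mihaescu et al. (2013) gave a faster algorithm. Roch and Sly (2017) proved a logarithmic bound for maximum likelihood on a grid. Mossel et al. (2013) obtained $O(\log^2m)$ for reversible and Gaussian models on balanced trees without a grid.

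These logarithmic bounds treat $\theta$ as a constant. They do not determine the cost of large sibling groups with weak edges. Two siblings have correlation $\theta^2$, so estimating their information distance already takes about $\theta^{-4}$ samples. For one layer of groups with equal loadings, Bunea et al. (2020) found the minimax rate, which is of order $\theta^{-2}\log m$ when the groups are large. We know of no such result for a hierarchy of unknown shape and unbounded depth.

This paper makes three contributions. Firstly, we construct a score for each latent node that needs no numerical edge parameters and stays informative up to the Kesten–Stigum threshold, uniformly in the degrees. Secondly, we prove that under a local Kesten–Stigum condition, (1) can be replaced by

$$n\gtrsim\frac{\log(m/\eta)}{\theta^2f^2},$$

where $f$ is a lower bound for the lengths of the latent edges. This is our main result. Thirdly, we prove a matching lower bound, and show that polynomial-time algorithms need nearly $\theta^{-4}$ samples under a planted clique conjecture.

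Section 2 states the assumptions. Section 3 presents the scores, the algorithm and the finite sample bound. Section 4 gives the lower bounds, and Section 5 discusses the scope of the results. The proofs are in the appendices.

## 2. Preliminaries

Let $T$ be a tree with leaf set $\mathbf V$, where $m=|\mathbf V|\ge3$, and with internal node set $\mathbf H$. A mixed latent tree model is a distribution that is Markov on $T$, with latent variables $X_h\in\{0,1\}$ for $h\in\mathbf H$ and real observed variables $X_v$ for $v\in\mathbf V$. We see $n$ independent copies of the observed variables, and wish to recover $T$ up to the names of its latent nodes.

Write $\rho_{gh}$ for the correlation of $X_g$ and $X_h$. Correlations multiply along paths, so the information distance $d_{gh}=-\log|\rho_{gh}|$ is additive (Zhou et al., 2020, Theorem 1). For a leaf $v$ with neighbor $h$, we measure the strength of the edge by

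$$\tau_v=\mathrm E\,\mathrm{sign}(U_1-U_0),$$

where $U_0,U_1$ are independent and $U_x$ has the law of $X_v$ given $X_h=x$.

Fix $p\in(0,1/2]$ and $\epsilon\in(0,1]$. Throughout, $c$ and $C$ denote positive constants that depend only on $p$ and $\epsilon$ and may change from line to line. For $\theta,f\in(0,1]$, let $\mathcal M(m,\theta,f)$ be the class of models in which every latent node $h$ has a number $\theta_h\in[\theta,1]$ with the following properties.

**(A1)** $p\le P(X_h=1)\le1-p$. Moreover, $|\rho_{gh}|\ge\theta_h$ for each latent neighbor $g$, and $|\tau_v|\ge p\theta_h$ for each observed neighbor $v$.

**(A2)** $(\deg h-1)\,\theta_h^2\ge1+\epsilon$.

**(A3)** $d_{gh}\ge f$ for each latent neighbor $g$.

Assumption (A2) is the condition of Kesten and Stigum (1966), imposed node by node. It implies $\deg h\ge3$. It allows nodes of degree three with strong edges and nodes of large degree with weak edges to occur in the same tree.

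The condition on $\tau_v$ follows from $|\rho_{vh}|\ge\theta_h$ for the usual leaves. If $X_v$ is binary with mean in $[p,1-p]$, then $|\tau_v|=|\rho_{vh}|(\mathrm{Var}X_v/\mathrm{Var}X_h)^{1/2}\ge p|\rho_{vh}|$. If $X_v$ is $N(\mu_x,\sigma_x^2)$ given $X_h=x$, then $t=|\mu_1-\mu_0|/(\sigma_0^2+\sigma_1^2)^{1/2}\ge|\rho_{vh}|$ and $|\tau_v|=2\Phi(t)-1\ge|\rho_{vh}|/2$, where $\Phi$ is the standard normal distribution function. For such leaves, $\theta_h$ can be taken to be the smallest absolute correlation on an edge at $h$.

Since $T$ has no cycles, we can label the latent states so that all correlations between latent variables are positive. We always do so.

## 3. Structural Learning for Mixed Latent Tree Models

We first attach a score to every branch of a candidate tree. We then use these scores to test the candidate, and finally bound the sample size at which only the true tree passes.

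### 3.1 Branch Scores

Take two independent copies $X,X'$ of the model. As in Kendall's tau, put $Y_v=\mathrm{sign}(X_v-X_v')$ for $v\in\mathbf V$, breaking ties by independent fair coins. For a latent node $h$, define its state $S_h=(X_h,X_h')$ and

$$Z_h=z_h(X_h-X_h'),\qquad z_h=(2\mathrm{Var}X_h)^{-1/2}\in[1,p^{-1/2}].$$

The variables $S_h$ and $Y_v$ are Markov on $T$, and $\mathrm EZ_h^2=1$. For a latent node $g$ and an observed neighbor $v$ of $h$,

$$\mathrm E(Z_g\mid S_h)=\rho_{gh}Z_h,\qquad \mathrm E(Y_v\mid S_h)=\tau_vZ_h/z_h. \tag{2}$$

Let $\psi$ be the odd function with $\psi(x)=x$ on $[0,1/2]$ and $\psi(x)=1-1/(4x)$ for $x\ge1/2$. Let $\kappa=(1+\epsilon)^{-1/4}$. For a neighbor $u$ of a latent node $h$, the *branch* at $h$ through $u$ is the component of $T-h$ containing $u$. Its *score* is defined recursively by

$$F_{uh}=\begin{cases}\mathrm{sign}(\tau_u)\,Y_u,&u\in\mathbf V,\\[1mm] \psi\Big(\kappa(\deg u-1)^{-1/2}\sum_{i\sim u,\ i\ne h}F_{iu}\Big),&u\in\mathbf H.\end{cases} \tag{3}$$

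This is a softened form of the recursive majority used by Mossel (2004). As a function of $Y$, it depends only on the shape of the branch and the signs of its leaves. It takes values in $[-1,1]$.

**Theorem 1** *There is $\alpha=\alpha(p,\epsilon)>0$ such that every branch of every model in $\mathcal M(m,\theta,f)$ satisfies*

$$\mathrm E(F_{uh}\mid S_h)=a_{uh}Z_h,\qquad \alpha\theta_h\le a_{uh}\le1.$$

We call $a_{uh}$ the *loading* of the score.

### 3.2 Structural Learning Algorithm

The *atoms* of a model $Q$ are its scores $F_{uh}$ and the totals $\sum_{u\sim h}F_{uh}$ for its latent nodes $h$. There are at most $4m$ atoms. An *$\ell$-probe* of $Q$ is a function of $Y$ that is a sum of at most $\ell$ terms, each of which is an atom times a number in $\{\pm1,\pm1/2,\dots,\pm1/m\}$. We write $\|\cdot\|_Q$ for the $L^2$ norm under $Q$.

The algorithm tests products of probes by the median of means (see Lugosi and Mendelson, 2019).

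---

**Algorithm 1: Structural Learning by Probes (*SLP*)**

**Input:** $n$ samples and the numbers $p,\epsilon,\theta,f,\eta$.

**Output:** A tree with leaf set $\mathbf V$.

1. Pair the samples to obtain $n'=\lfloor n/2\rfloor$ copies of $Y$. Put $\Lambda=\log(m/\eta)$.
2. For every integer $\ell\ge1$ with $J_\ell:=\lceil80\ell\Lambda\rceil\le n'$, form $J_\ell$ disjoint groups of $\lfloor n'/J_\ell\rfloor$ copies. Let $\hat{\mathrm E}_\ell$ denote the median of the group averages.
3. Accept $Q\in\mathcal M(m,\theta,f)$ if, for every such $\ell$ and all $\ell$-probes $G,G'$ of $Q$,
$$|\hat{\mathrm E}_\ell GG'-\mathrm E_QGG'|\le50\sqrt{\ell\Lambda/n}\;\|GG'\|_Q.$$
4. Return the tree of an accepted model, or a star if there is none.

---

The law of $Y$ depends on the leaf distributions only through the numbers $\tau_v$. So step 3 involves finitely many real parameters for each tree.

The totals are what allow the rate $\theta^{-2}$. A sum of $\theta^{-2}$ sibling scores has correlation of order at least $\theta$ with one more sibling. Naming all its terms would require a long probe. But if two models nearly agree on a sibling group, the sum over the common part is a short probe of both: it is a total minus a few exceptions. If there are many exceptions, they can be pooled into a stronger test. The next theorem shows that this balance can always be achieved.

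**Theorem 2** *There is $\lambda=\lambda(p,\epsilon)\in(0,1)$ with the following property. Let $P,Q\in\mathcal M(m,\theta,f)$, and suppose that*

$$|\mathrm E_PGG'-\mathrm E_QGG'|\le\lambda\theta f\sqrt\ell\,\max\{\|GG'\|_P,\|GG'\|_Q\} \tag{4}$$

*for every $\ell$ and all $G,G'$ that are $\ell$-probes of both models. Then $P$ and $Q$ have the same tree.*

The idea of separating two trees by tests built on their common subtrees is due to Roch and Sly (2017). They treat degree three and constant edge strengths, with both models on a grid.

### 3.3 Finite Sample Bound

Only the probes of the true model have to concentrate, and they do not depend on the data. Hence one sample serves for all levels of the tree.

**Theorem 3** *There is $C=C(p,\epsilon)$ such that, for all $m\ge3$, $\theta,f\in(0,1]$ and $\eta\in(0,1)$, and for every model in $\mathcal M(m,\theta,f)$, the SLP algorithm returns the true tree with probability at least $1-\eta$ whenever*

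$$n\ge C\,\frac{\log(m/\eta)}{\theta^2f^2}. \tag{5}$$

To compare (5) with (1), consider a model with the binary or Gaussian leaves of Section 2 that satisfies (A2). Every latent edge has $2d_{gh}\ge\phi_{min}$, so we may take $f=\min\{\phi_{min}/2,1\}$. After standardizing the leaves, $c_{min}$ is the smallest product of absolute correlations along a path between two leaves. Theorem 3 replaces this product by the correlation of the weakest single edge. With equal edges, the factor $\theta^{-2D}$ becomes $\theta^{-2}$.

## 4. Lower Bounds for Mixed Latent Tree Models

### 4.1 Minimax Lower Bound

The bound (5) is sharp in all four of its parameters.

**Theorem 4** *Let $\theta\le e^{-f}$, $m\ge7\theta^{-2}$ and $\eta\le1/4$. An estimator that recovers the tree with probability at least $1-\eta$ for every model in $\mathcal M(m,\theta,f)$ needs*

$$n\ge c\,\frac{\log(m/\eta)}{\theta^2f^2}.$$

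*If it also observes the latent variables, it still needs $n\ge c\log(m/\eta)/(\theta^2f)$. Both bounds hold for conditionally Gaussian leaves.*

The restrictions are natural. A latent edge can exist only if $\theta\le e^{-f}$, and a node with $\theta_h=\theta$ forces $m>\theta^{-2}$.

The threshold in (A2) is also sharp. If $b\theta^2<1$, the symmetric binary model on balanced $(b+1)$-regular trees with edge correlation $\theta$ requires $m^{\Omega(1)}$ samples (Mossel, 2004, Theorem 1.4).

### 4.2 Computational Lower Bound

We use the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). Consider a matrix of independent fair bits with $m$ columns and $k$ known groups of $r$ rows. Under the alternative, one uniform row from each group and a uniform set of $b$ columns are chosen, and the resulting submatrix is filled with ones. Suppose that $m$ and $kr$ are polynomially related, $k=o(\sqrt{kr})$ and $b=o(\sqrt m)$. The conjecture implies that no randomized polynomial-time test has both error probabilities tending to zero. As in that paper, real arithmetic and sampling from explicit densities are allowed.

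**Theorem 5** *Assume this conjecture, and let $m=\lceil2\theta^{-2}\rceil^3$. No randomized polynomial-time algorithm recovers the tree from $\theta^{-4}/\log^6(1/\theta)$ samples with probability tending to one, uniformly over $\mathcal M(m,\theta,1/2)$, as $\theta\to0$.*

On this class Theorem 3 needs only $O(\theta^{-2}\log(1/\theta))$ samples. The proof of Theorem 5 embeds the reduction of Brennan and Bresler to sparse Gaussian mixtures in a latent tree. Even et al. (2024) give evidence for a related gap in clustering.

## 5. Discussion and Conclusion

Theorem 3 requires (A2), which is stronger than the degree assumption of Zhou et al. (2020). We do not improve their bound for models that violate it. The algorithm takes the class parameters as input, and the constants in our proofs are very large. We therefore present it as a statement about sample complexity and report no experiments. We do not know whether a polynomial-time algorithm attains $\theta^{-4}f^{-2}\log(m/\eta)$ on the whole class.

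Under the local Kesten–Stigum condition, the minimax sample size is of order $\log(m/\eta)/(\theta^2f^2)$, for trees of any shape and degree and for any mixture of leaf types. For fixed $f$, hiding the latent variables costs only a constant factor in samples.

## Appendix A. Proof of Theorem 1

Following Bobkov and Götze (1999), we control all Lipschitz functions of a variable at once. Call $W$ *$v$-concentrated* if

$$\mathrm E\exp\{t(\varphi(W)-\mathrm E\varphi(W))\}\le e^{vt^2/2}$$

for all real $t$ and all 1-Lipschitz $\varphi$. This property is preserved by 1-Lipschitz maps. If the $W_i$ are independent and $v_i$-concentrated, then $\sum w_iW_i$ is $\sum w_i^2v_i$-concentrated, as one sees by integrating one variable at a time. By Hoeffding's lemma, a mixture of $v$-concentrated laws is $(v+r^2)$-concentrated if their means of each such $\varphi$ differ by at most $2r$.

**Proof** Exchanging $X$ and $X'$, and reversing the coins, changes the sign of every score. A function of $S_u$ that changes sign under this exchange is a multiple of $Z_u$. So for latent $u$ we can write $\mathrm E(F_{uh}\mid S_u)=\alpha_uZ_u$, and (2) gives $a_{uh}=\rho_{uh}\alpha_u$. For a leaf $u$, put $\alpha_u=p^{3/2}$, so that $a_{uh}\ge\theta_h\alpha_u$. All loadings and all $\alpha_u$ are at most one. It remains to bound $\alpha_u$ from below.

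Order the states by $(0,1)\preceq(0,0)\preceq(1,0)$ and $(0,1)\preceq(1,1)\preceq(1,0)$. The transitions between adjacent states are stochastically monotone, because the latent correlations are positive. By (2), (3) and induction, the conditional law of each score $F_{uh}$ is stochastically increasing in $S_h$, and also in $S_u$ when $u$ is latent.

Put $c_0=\sqrt p/100$ and $C_0=p^{-3/2}/(1-\kappa)$, and choose $q\in(0,1]$ with $c_0^q\ge\kappa$. For a constant $\alpha\le p^{3/2}$ chosen below, we prove by induction on the branch that

$$\alpha_u\ge\alpha,\qquad F_{uh}\text{ is }C_0\alpha_u^q\text{-concentrated given }S_h. \tag{6}$$

A leaf score is 1-concentrated, so (6) holds for leaves.

Let $u$ be latent, with incoming scores $F_1,\dots,F_b$, where $b=\deg u-1$. Put $w=\kappa/\sqrt b$, $W=w\sum F_i$, $\bar\alpha=b^{-1}\sum\alpha_i$ and $z=z_u$. Given $S_u$, the $F_i$ are independent. By concavity of $x^q$, the variable $W$ is $\kappa^2C_0\bar\alpha^q$-concentrated given $S_u$. By (A2), its mean in the state $(1,0)$ satisfies

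$$\mu\ge z\kappa\sqrt b\,\theta_u\bar\alpha\ge z\bar\alpha/\kappa .$$

In that state, $\mathrm E\psi(W)=z\alpha_u$.

Firstly, we show that $\alpha_u\ge c_0\bar\alpha$. Let $F_i^+\ge F_i^-$ be a coupling of the laws of $F_i$ in the states $(1,0)$ and $(0,1)$. These laws are reflections of each other. For $t\in[0,1]$, let $g(t)$ be the mean of $\psi(W)$ when each $F_i$ independently has the first law with probability $(1+t)/2$ and the second otherwise. Then $g(0)=0$, $g(1)=z\alpha_u$, and

$$g'(t)=\frac12\sum_i\mathrm E\big[\psi(R_i+wF_i^+)-\psi(R_i+wF_i^-)\big]\ge0,$$

where $R_i$ is the sum of the other terms and is independent of $F_i^\pm$. If $t\mu\le1$, then $R_i$ has mean in $[0,1]$ and variance at most one, so it lies in $[-2,3]$ with probability at least $3/4$. Since $\psi'\ge1/64$ on $[-4,4]$, we get $g'(t)\ge3\mu/256$ for these $t$. Hence $z\alpha_u\ge\min\{\mu,1\}/100$, which gives $\alpha_u\ge c_0\bar\alpha$.

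Secondly, we show that nothing is lost when $\bar\alpha$ is small. Let $\xi=W-\mu$ in the state $(1,0)$, and let $v=C_0\bar\alpha^q$. We have $\psi(x)\ge x-(x-1/2)_+$. If $z\bar\alpha/\kappa\le1/4$, then

$$z\alpha_u\ge\mathrm E\psi(z\bar\alpha/\kappa+\xi)\ge z\bar\alpha/\kappa-\mathrm E(\xi-1/4)_+\ge z\bar\alpha/\kappa-4ve^{-1/(32v)}.$$

The last term is $o(\bar\alpha)$ as $\bar\alpha\to0$. Since $\kappa<1$, there is $\alpha_*=\alpha_*(p,\epsilon)>0$ such that $\bar\alpha\le\alpha_*$ implies $\alpha_u\ge\bar\alpha$. With $\alpha=\min\{c_0\alpha_*,p^{3/2}\}$, the two estimates give $\alpha_u\ge\alpha$ in all cases.

Thirdly, $F_{uh}$ is $\kappa C_0\alpha_u^q$-concentrated given $S_u$, because $\kappa\bar\alpha^q\le\alpha_u^q$. Its four conditional means are $-z\alpha_u,0,0,z\alpha_u$. By monotone coupling, the four conditional means of any 1-Lipschitz function of $F_{uh}$ differ by at most $2z\alpha_u$. Given $S_h$, the score is therefore concentrated with constant $\kappa C_0\alpha_u^q+z^2\alpha_u^2\le C_0\alpha_u^q$. This proves (6). ■

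## Appendix B. Proof of Theorem 2

We remove the branches common to the two trees, and then count the ends of what remains. Fix

$$L=10^5,\qquad\delta=10^{-6}.$$

The constants $c,C$ below do not depend on $\lambda$, which is chosen last and sufficiently small. The trees of $P$ and $Q$ are $T$ and $T'$, and primes mark the parameters of $Q$. A function has *length $\ell$* if it is an $\ell$-probe of both models. Put

$$\Delta(G,G')=\mathrm E_PGG'-\mathrm E_QGG'.$$

### B.1 Reduction and moment bounds

We maintain two trees with a common set of leaves, called *terminals*. Each terminal $u$ stands for a branch that has the same labelled shape in both original trees. Its score is $F_u$ in $P$ and $s_uF_u$ in $Q$, where $s_u=\pm1$. At the start, the terminals are the observed nodes.

An *end node* is a latent node with exactly one latent neighbor. Suppose that an end node of $T$ and an end node of $T'$ have the same terminal neighbors, all with the same sign $s_u$. Then we delete these terminals and make the end node a terminal. Since $\psi$ is odd, its two scores agree up to sign. Repeat this until it is no longer possible, and keep the names $T,T'$. The remaining latent nodes keep their degrees.

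If both trees are now stars, the original trees are equal. Otherwise, by symmetry, we may assume that $T$ has $N\ge2$ end nodes and $T'$ has at most $N$. We derive a contradiction. If $\deg^\circ h$ is the number of latent neighbors of $h$, then in each tree

$$\sum_h(\deg^\circ h-2)_+\le N. \tag{7}$$

Let $pa(u),pa'(u)$ be the neighbors of a terminal $u$ in the two trees, called its parents. Let $a_u,a_u'\in[\alpha\theta,1]$ be its loadings. For $u\ne v$,

$$\mathrm E_PF_uF_v=a_ua_v\rho_{pa(u)pa(v)},\qquad \mathrm E_QF_uF_v=s_us_va_u'a_v'\rho'_{pa'(u)pa'(v)}. \tag{8}$$

For a set $U$ of terminals, write $G_U=\sum_{u\in U}F_u$, $a(U)=\sum_{u\in U}a_u$ and $a'(U)=\sum_{u\in U}a'_u$. For $G=\sum x_uF_u$ and $R\in\{P,Q\}$, put

$$\sigma_R(G)^2=\sum_ux_u^2+\sum_{u\ne v}|x_ux_v\,\mathrm E_RF_uF_v|.$$

Thus $\sigma_P(G_U)\le\sqrt{|U|}+a(U)$ and $\sigma_Q(G_U)\le\sqrt{|U|}+a'(U)$.

**Lemma 1** *If $G,G'$ are linear combinations of terminal scores and have length $\ell$, then*

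$$|\Delta(G,G')|\le C\lambda\theta f\sqrt\ell\,\max_{R\in\{P,Q\}}\sigma_R(G)\sigma_R(G'). \tag{9}$$

*If also $\ell\le2L\theta^{-2}$ and $G$ has nonnegative coefficients, then $\sigma_P(G)\le2\sigma_Q(G)$.*

**Proof** Any four latent nodes, possibly repeated, can be numbered so that the paths from 1 to 2 and from 3 to 4 share no edge. Let $g,h$ be the closest nodes of these two paths. Conditioning on $S_g,S_h$ gives

$$\mathrm EZ_1Z_2Z_3Z_4=\rho_{12}\rho_{34}\,\mathrm EZ_g^2Z_h^2\in[0,\rho_{12}\rho_{34}/p].$$

Hence $\bar G=\sum x_ua_uZ_{pa(u)}$ satisfies $\mathrm E_P\bar G^4\le3\sigma_P(G)^4/p$. Given the latent states, $G-\bar G$ is a sum of independent centered terms bounded by $2|x_u|$. So its fourth moment is at most $C(\sum x_u^2)^2$. Thus $\mathrm E_PG^4\le C\sigma_P(G)^4$, and the same holds for $Q$. Now (9) follows from (4) and the Cauchy–Schwarz inequality.

For the last statement, (9) with $G'=G$ gives

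$$\sigma_P(G)^2\le\sum x_u^2+\mathrm E_PG^2\le2\sigma_Q(G)^2+\tfrac12\max_R\sigma_R(G)^2.\qquad■$$

### B.2 Matching the sibling groups

The statements in this subsection and the next also hold with the two models exchanged.

For a latent node $h$ of either tree, put $k_h=\lceil\delta\theta_h^{-2}\rceil$, with $\theta_h$ taken from that model. Then $k_h\le2\theta^{-2}$ and $k_h\le\delta\deg h+1$, and $k_h=1$ if $\deg h\le L$.

A *cell* is a maximal set of terminals with the same parent $h$ in $T$, the same parent $y$ in $T'$ and the same sign. Its *scale* is $k=\min\{k_h,k_y\}$. A *block* is a subset $A$ of the cell with $k\le|A|<2k$. By Theorem 1, applied in the model attaining the minimum,

$$|A|\le4\theta^{-2},\qquad\sqrt{|A|}\le C\,(a(A)+a'(A)). \tag{10}$$

A set $A$ is *calibrated* if $|\log(a(A)/a'(A))|\le f/50$. A *core* is a cell that is a disjoint union of calibrated blocks. A core is itself calibrated. If $B$ is a calibrated block or a core, then (10) gives

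$$\sqrt{|B|}\le Ca(B). \tag{11}$$

**Lemma 2** *A cell of scale $k$ with at least $3k$ terminals is a core.*

**Proof** Split the cell into at least three blocks, and put $t_A=(a(A)-a'(A))/(a(A)+a'(A))$. For two of these blocks, (8), (9) and (10) give

$$|t_A+t_B|=\frac{2|\Delta(G_A,G_B)|}{(a(A)+a'(A))(a(B)+a'(B))}\le C\lambda f.$$

Using the three pairs from three blocks, we obtain $|t_A|\le C\lambda f$ for every block. So all the blocks are calibrated. ■

**Lemma 3** *Let $U,B$ be nonempty sets of terminals with one common parent in $T$, such that no cell meets both. Suppose that $a'(U)\le e^{f/50}a(U)$, $a'(B)\le e^{f/50}a(B)$, $|U|\le4\theta^{-2}$, and that $B$ satisfies (11). If $G_U$ and $G_B$ have length $\ell$, then $|U|\le\delta\ell$.*

**Proof** Terminals $u\in U$ and $v\in B$ have different parents in $T'$ or opposite signs. So $\mathrm E_QF_uF_v\le e^{-f}a_u'a_v'$, and

$$\Delta(G_U,G_B)\ge(1-e^{-24f/25})\,a(U)a(B)\ge\tfrac f2\,a(U)a(B).$$

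Since $a(U)\ge\alpha\theta|U|$ and $\theta\sqrt{|U|}\le2$, we have $\sigma_R(G_U)\le Ca(U)/(\theta\sqrt{|U|})$ in both models. Also $\sigma_R(G_B)\le Ca(B)$. So (9) gives $1\le C\lambda\sqrt{\ell/|U|}$. ■

No node is the parent of two cores. Otherwise we could take a calibrated block from each, and Lemma 3 would fail with $U$ the larger block and $\ell=|U|$. We identify the two parents of each core and call the resulting node *matched*. All other latent nodes are *unmatched* and belong to one tree only.

Let $D(h)$ be one plus the number of neighbors of $h$ that are not in its core, counted in each tree containing $h$. For an unmatched node, $D(h)=1+\deg h$. If $h$ has core $K$, then $G_K$ has length $D(h)$. Indeed, in each model it is, up to sign, the total at $h$ minus the scores of the other neighbors.

A terminal outside all cores is a *stray*. A stray $u$ is *owned* by $pa(u)$ if $a_u\ge a_u'$, and by $pa'(u)$ otherwise.

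**Lemma 4** *An unmatched node $h$ owns fewer than $5k_h$ strays. A matched node $h$ owns at most $2\delta D(h)$ strays.*

**Proof** It suffices to consider strays owned through $T$. If $h$ is unmatched, each cell at $h$ has fewer than $3k_h$ terminals by Lemma 2. From $5k_h$ owned strays we could therefore select sets $U,B$ of size $k_h$ such that no cell meets both. Since $a(B)\ge\alpha\theta_hk_h\ge\alpha\sqrt{\delta k_h}$, this contradicts Lemma 3 with $\ell=k_h$.

Let $h$ be matched, and let $U$ be the set of strays that it owns through $T$. If $|U|\ge\theta^{-2}$, then $\lceil\theta^{-2}\rceil$ of these strays and one calibrated block of the core contradict Lemma 3, with $\ell\le4\theta^{-2}$. So $|U|<\theta^{-2}$. Lemma 3, with the whole core as $B$ and $\ell=D(h)$, now gives $|U|\le\delta D(h)$. The same bound holds in $T'$. ■

### B.3 Counting the exceptions

Call a node *heavy* if $D(h)>L$, and *light* otherwise. A light unmatched node is *small*. A light matched node owns no strays, because $2\delta L<1$. An edge between latent nodes is *strong* if its correlation is at least $L^{-1/2}$. By (A2), all latent edges at a small node are strong, and its terminals have loading at least $c$ in its model.

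An *anchor* $w$ is a single stray or the core of a light node. If $K$ is its set of terminals, put

$$\Gamma_w=G_K/\lceil a(K)\rceil,\qquad a_w=a(K)/\lceil a(K)\rceil,\qquad a'_w=a'(K)/\lceil a(K)\rceil.$$

Then $\Gamma_w$ has length $L$, and $a_w,a_w'\le2$. Formula (8) extends to distinct anchors. By (11), we have $\sigma_R(\Gamma_w)\le C$ in both models, and $a_w,a_w'\ge c$ if $w$ is a core. In particular,

$$|\Delta(\Gamma_v,\Gamma_w)|\le C\lambda f \tag{12}$$

for all anchors $v,w$.

A node is *anchored* in a tree if it is light and has a terminal neighbor there. It is then the parent of an anchor with loading at least $c$ in that model. An anchored node $h$ is *blind* in that tree if it has a strong edge $hx$ such that no path of at most 40 strong edges beginning with $hx$ ends at an anchored node. Let $N_{\rm heavy}$ be the number of heavy nodes.

**Lemma 5** *Each tree has at most $20N_{\rm heavy}+N/512$ blind nodes.*

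**Proof** Let $O_t$ be the set of latent nodes with no terminal within $t$ edges. By (7), $|O_1|\le N$. For $t\ge2$, at least $2|O_t|$ edges meet $O_t$, since degrees are at least three. These edges form a forest on nodes of $O_{t-1}$. So $|O_t|\le|O_{t-1}|/2$, and $|O_{10}|\le N/512$.

Let $h$ be blind through $hx$. Follow a path of at most 20 edges into that branch. Until a heavy node is met, each node is light and not anchored. It is therefore small, has no terminal neighbor, and has only strong edges. If the branch has a heavy node within 20 edges of $h$, let $v$ be a nearest one. Otherwise, let $v$ be a node of the branch at 10 edges from $h$; then $v\in O_{10}$. In both cases the path from $h$ to $v$ is strong.

Suppose that two blind nodes $h,\tilde h$ choose the same $v$ at the same distance. Then the path from $h$ to $\tilde h$ begins with $hx$ and consists of at most 40 strong edges. This is impossible, because $\tilde h$ is anchored. So each heavy node is chosen at most 20 times, and each node of $O_{10}$ is chosen at most once in the second case. ■

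**Lemma 6** *A small node that is not blind owns no strays.*

**Proof** Suppose that such a node $h$ of $T$ owns a stray. Then $h$ is anchored. Let $u$ be any terminal at $h$. Two other branches at $h$ contain anchors $v,w$ with $\mathrm E_PZ_h\Gamma_v\ge c$ and $\mathrm E_PZ_h\Gamma_w\ge c$. The ratio

$$\left|\frac{\mathrm E\,\Gamma_u\Gamma_v\cdot\mathrm E\,\Gamma_u\Gamma_w}{\mathrm E\,\Gamma_v\Gamma_w}\right|$$

equals $a_u^2$ under $P$. Under $Q$ it is at most $a_u'^2$, by (8) and the triangle inequality for the information distance. Its three factors are at least $c$ under $P$. So (12) gives $a_u'\ge e^{-f/100}a_u$ for every terminal $u$ at $h$.

Now take $u$ owned by $h$. Its cell has scale one, so it has at most two terminals by Lemma 2. If the cell is $\{u\}$, then it is calibrated, since $a_u'\le a_u$. If it is $\{u,\tilde u\}$, then (12) gives $a_u'a_{\tilde u}'\le e^{f/100}a_ua_{\tilde u}$, so both singletons are calibrated. In either case the cell is a core, although $h$ is unmatched. ■

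Let $N_{\rm stray}$ count the strays, and let $N_{\rm blind}$ count the blind nodes in both trees. Let $\mathcal D$ be the sum of $D(h)$ over heavy nodes. Lemmas 4–6 and (7) give

$$\begin{aligned}N_{\rm heavy}&\le\mathcal D/L,& N_{\rm stray}&\le5\delta\mathcal D+5N_{\rm heavy}+4N_{\rm blind},\\ N_{\rm blind}&\le40N_{\rm heavy}+N/256,& \mathcal D&\le5N_{\rm heavy}+2N_{\rm stray}+2N.\end{aligned}$$

The bound on $\mathcal D$ holds because a neighbor outside the core is either latent or a stray. Substitution gives $N_{\rm stray}\le0.002\,\mathcal D+N/64$, and then

$$\mathcal D\le3N,\quad N_{\rm heavy}\le3\cdot10^{-5}N,\quad N_{\rm blind}\le0.01N,\quad N_{\rm stray}\le0.03N. \tag{13}$$

### B.4 The remaining end nodes

Discard the end nodes of $T$ that are heavy, blind in either tree, or adjacent to a stray in either tree. The others are light and matched. Next, for each heavy node $x$ adjacent in $T$ to some of them, discard one such end node $h$ with the largest $\rho_{hx}$. Call the survivors *good*. By (13), there are at least $0.9N$ good nodes. We use the name of a light matched node also for its core, viewed as an anchor.

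Let $h$ be good, with latent neighbor $x$ in $T$. There is an anchor $w=w(h)\ne h$ such that

$$\gamma:=\frac{\mathrm E_PZ_x\Gamma_w}{\mathrm E_PZ_x\Gamma_h}\ge c.$$

If $x$ is light and matched, take its core. If $x$ is small, then $hx$ is strong, and $w$ exists because $h$ is not blind. If $x$ is heavy, take the core of the end node discarded at $x$ in the second round.

The terminal neighbors of $h$ form its core in both trees. So $h$ has at least two latent neighbors in $T'$. Indeed, with none its core would contain all terminals, and with one the reduction of B.1 could continue. Choose a latent neighbor $y=y(h)$ in $T'$ such that $w$ lies on the $h$ side of the edge $hy$.

**Lemma 7** *Let $G_0$ be a nonnegative combination of scores of terminals on the $y$ side of $hy$, and let $\beta=|\mathrm E_QZ_yG_0|$. Then*

$$M:=\max\{|\Delta(\Gamma_h,G_0)|,|\Delta(\Gamma_w,G_0)|\}\ge cf\rho'_{hy}\beta.$$

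**Proof** In $T$, every path from $h$ to a terminal of $G_0$ passes through $x$. The triangle inequality gives

$$\mathrm E_P\Gamma_wG_0\ge\mathrm E_PZ_x\Gamma_w\cdot\mathrm E_PZ_xG_0=\gamma\,\mathrm E_P\Gamma_hG_0\ge0.$$

Also $\mathrm E_P\Gamma_h\Gamma_w=\gamma a_h^2\rho_{hx}^2\le e^{-2f}\gamma a_h^2$. Since $\gamma a_h^2\ge c$ and the core is calibrated, (12) gives $|\mathrm E_Q\Gamma_h\Gamma_w|\le e^{-f}\gamma a_h'^2$.

Put $I=|\mathrm E_Q\Gamma_hG_0|=a_h'\rho'_{hy}\beta$. In $T'$, the node $h$ separates $w$ from the terminals of $G_0$. Hence

$$|\mathrm E_Q\Gamma_wG_0|=|\mathrm E_Q\Gamma_h\Gamma_w|\,I/a_h'^2\le e^{-f}\gamma I.$$

Together these inequalities give $\gamma(I-M)\le e^{-f}\gamma I+M$. So $M\ge\frac{\gamma}{1+\gamma}(1-e^{-f})I$. ■

For a latent node $y$ of $T'$, let $R_y$ be the set of good nodes $h$ with $y(h)=y$. From now on, $k_y$ refers to $Q$.

**Lemma 8** *Let $G_0$ be a nonzero nonnegative combination of terminal scores, of length $\ell_0\le2L\theta^{-2}$. Suppose that $\sigma_Q(G_0)\le C\beta$, where $\beta=|\mathrm E_QZ_yG_0|$. Let $1\le j\le k_y$, and suppose that $R_y$ has $2j-1$ nodes whose branches at $y$ contain no terminal of $G_0$. Then $j\le\delta\ell_0$.*

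**Proof** For each of these nodes $h$, choose the anchor $h$ or $w(h)$ that attains the maximum in Lemma 7. Keep $j$ nodes for which the discrepancies have the same sign. Let $G$ be the sum of the chosen functions $\Gamma$, and let $r\ge j\theta$ be the sum of the corresponding $\rho'_{hy}$. Then $|\Delta(G,G_0)|\ge cfr\beta$.

The chosen anchors lie in distinct branches at $y$. Therefore

$$\sigma_Q(G)\le C(\sqrt j+r)\le Cr/(\theta\sqrt j).$$

Both $G$ and $G_0$ have length $\ell=\max\{Lj,\ell_0\}\le2L\theta^{-2}$. The two parts of Lemma 1 give $1\le C\lambda\sqrt{\ell/j}$, so $j\le\delta\ell$. Since $\delta L<1$, it follows that $j\le\delta\ell_0$. ■

**Proof of Theorem 2** We apply Lemma 8 three times.

Firstly, $R_y$ is empty if $y$ is light. Suppose that $h\in R_y$. There is an anchor $v$ on the $y$ side of $hy$ with $|\mathrm E_QZ_y\Gamma_v|\ge c$. If $y$ is matched, it is the core of $y$. If $y$ is small, it exists because $hy$ is strong and $h$ is not blind in $T'$. Taking $G_0=\Gamma_v$, $j=1$ and $\ell_0=L$ gives $1\le\delta L$, which is false.

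Secondly, $|R_y|<3k_y$ for every $y$. Otherwise, choose $k_y$ nodes of $R_y$ whose cores have the same sign, and let $G_0$ be the sum of their $\Gamma_h$. The sum $r_0$ of their correlations with $y$ is at least $k_y\theta'_y\ge\sqrt{\delta k_y}$. So $\beta\ge cr_0$ and $\sigma_Q(G_0)\le C(\sqrt{k_y}+r_0)\le C\beta$. At least $2k_y$ nodes of $R_y$ remain. Taking $j=k_y$ and $\ell_0=Lk_y$ again gives $1\le\delta L$.

Thirdly, $|R_y|\le3\delta D(y)+3$ for heavy $y$. If $y$ is unmatched or $D(y)>\theta^{-2}$, this follows from $k_y\le\delta D(y)+1$. Otherwise, let $K$ be the core of $y$, and suppose that $R_y$ is nonempty. Take $G_0=G_K$, $\ell_0=D(y)$ and $j=\lceil|R_y|/3\rceil\le k_y$. Here $\beta=a'(K)$, so (11) gives $\sigma_Q(G_0)\le C\beta$. Lemma 8 yields $|R_y|\le3j\le3\delta D(y)$.

The number of good nodes is therefore at most $3\delta\mathcal D+3N_{\rm heavy}$. By (13), this is less than $0.9N$, a contradiction. ■

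## Appendix C. Proof of Theorem 3

**Proof** Let $P$ be the true model, and let $n\ge10^4\Lambda/(\lambda\theta f)^2$. The model $P$ has at most $(8m^2+1)^\ell\le m^{4\ell}$ distinct $\ell$-probes. Fix $\ell$ with $J_\ell\le n'$, and two such probes $G,G'$.

Since $J_\ell\le81\ell\Lambda$ and $n'\ge n/3$, each group has at least $n/(486\ell\Lambda)$ elements. By Chebyshev's inequality, a group average differs from $\mathrm E_PGG'$ by more than $50\sqrt{\ell\Lambda/n}\,\|GG'\|_P$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J_\ell/8}\le(\eta/m)^{10\ell}$. Hence $P$ is rejected with probability at most

$$\sum_{\ell\ge1}m^{8\ell}(\eta/m)^{10\ell}\le\eta.$$

Suppose that $P$ and $Q$ are both accepted. For all common $\ell$-probes $G,G'$,

$$|\mathrm E_PGG'-\mathrm E_QGG'|\le100\sqrt{\ell\Lambda/n}\,\max\{\|GG'\|_P,\|GG'\|_Q\}.$$

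If $J_\ell\le n'$, this is the triangle inequality. If $J_\ell>n'$, it holds because $100\sqrt{\ell\Lambda/n}\ge2$. By the choice of $n$, condition (4) holds. Theorem 2 shows that $Q$ has the true tree. ■

## Appendix D. Proof of Theorem 4

**Proof** Put $b=\lceil2\theta^{-2}\rceil$, so that $b\theta^2\le3$ and $m\ge2b+1$. Code the latent values as $\pm1$. The model $P_0$ has two uniform latent nodes $g,h$ with correlation $e^{-f}$. A set $B$ of $b$ leaves is attached to $h$, and the other leaves are attached to $g$. Each leaf equals $\theta$ times its parent plus independent standard normal noise. For $v\notin B$, the model $P_v$ is obtained by moving $v$ from $g$ to $h$. Every leaf has $\tau=2\Phi(\sqrt2\theta)-1\ge\theta/2$. So all these models belong to $\mathcal M(m,\theta,f)$, and their trees are distinct.

Reveal $X_g$ to the estimator. By symmetry, we may condition on $X_g=1$. Then $X_h=-1$ with probability $q=(1-e^{-f})/2\le f/2$. Let $\pi$ be the conditional probability of this event given the leaves in $B$. The likelihood ratio of $P_v$ to $P_0$ is $1+\pi(e^{-2\theta X_v}-1)$. Under $P_0$, the variables $\pi$ and $X_v$ are independent. Hence

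$$\mathrm{KL}(P_v\|P_0)\le\chi^2(P_v\|P_0)=(e^{4\theta^2}-1)\,\mathrm E\pi^2.$$

If $p_\pm$ are the joint densities of the leaves in $B$ given $X_h=\pm1$, then

$$\mathrm E\pi^2=\int\frac{q^2p_-^2}{(1-q)p_++qp_-}\le\frac{q^2}{1-q}\,e^{4b\theta^2}\le Cf^2.$$

So $\mathrm{KL}(P_v\|P_0)\le C\theta^2f^2$. If $X_h$ is also revealed, then $\pi$ is an indicator, $\mathrm E\pi^2=q$, and the bound becomes $C\theta^2f$.

The events that the estimator returns the tree of $P_v$ are disjoint, and their total probability under $P_0$ is at most $\eta$. So one of them has probability at most $2\eta/m$ under $P_0$, and at least $3/4$ under the corresponding $P_v$. By the data processing inequality,

$$n\,\mathrm{KL}(P_v\|P_0)\ge\tfrac34\log\frac m{2\eta}-\log2\ge\tfrac14\log\frac m\eta .$$

Both claims follow. ■

## Appendix E. Proof of Theorem 5

**Proof** Let $\zeta$ equal $1$ with probability $3/4$ and $-3$ otherwise, so that $\mathrm E\zeta=0$. There is an absolute constant $C_1$ such that an $r\times r$ matrix of independent copies of $\zeta/(C_1\sqrt r)$ has operator norm at most one with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5). Let $r\to\infty$, and put

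$$k=\lfloor r/\log r\rfloor,\quad\mu=1/\log r,\quad\theta=\mu/(C_1\sqrt r),\quad b=\lceil2\theta^{-2}\rceil,\quad m=b^3.$$

These parameters satisfy the conditions of the conjecture, and $kr\ge\theta^{-4}/\log^6(1/\theta)$ for large $r$. We transform the bit matrix in three steps. The first two are the rejection kernel and the Bernoulli rotation of Brennan and Bresler (2020).

Firstly, replace each one by an $N(\mu,1)$ variable. Replace each zero by a variable with density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$, where $\varphi$ is the standard normal density. The expression in parentheses is negative only when $x>\mu^{-1}\log2$. So a fair bit becomes standard normal up to total variation error $e^{-c\log^2r}$, and the error summed over all entries is $o(1)$.

Secondly, for each group of rows, draw an independent matrix $A$ as above. Except with total probability $o(1)$, all these matrices have norm at most one. Replace the $r\times m$ block $M$ of that group by $AM+(I-AA^T)^{1/2}M'$, where $M'$ has fresh standard normal entries. The new noise is standard normal and independent of $A$. Up to total variation error $o(1)$, the rows are now independent. They have the form $\xi\sim N(0,I_m)$ under the null, and $\theta\zeta\mathbf 1_B+\xi$ under the alternative with planted column set $B$.

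Thirdly, add $\theta$ to every entry and multiply each row by an independent uniform sign $X_g$. Under the null, the rows are samples from a star whose leaves have conditional mean $\theta X_g$. Under the alternative, put $X_h=X_g(1+\zeta)/2$. This is a uniform sign with $\rho_{gh}=1/2$. The leaves in $B$ have conditional mean $2\theta X_h$, and the others have conditional mean $\theta X_g$. So the rows are samples from a tree with two latent nodes.

For large $r$, both models belong to $\mathcal M(m,\theta,1/2)$. An algorithm as in the theorem would distinguish them, through whether its output is a star, with both error probabilities tending to zero. This contradicts the conjecture. ■
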